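# Gaussian Process Optimization with Stationary Kernels: Thompson Sampling Is Nearly Bayes Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) prior determines a best possible policy for optimizing a noisy function, but this policy is far too expensive to compute. We show that for stationary kernels, little is lost by using Thompson sampling instead. For every Hölder continuous stationary kernel without an exact period, its expected regret on a cube after $T$ rounds is at most $T^{o(1)}$ times that of the Bayes-optimal policy. On finite grids the comparison holds uniformly over all stationary kernels, prior means and domains, with an additional $\sqrt T$ term. The optimal regret on the cube is never much below $\sqrt T$ and can be nearly linear, and our proof does not need to know its value. Instead, we turn an arbitrary competing policy into an experimental design with few degrees of freedom, and show that the existence of this design forces Thompson sampling to learn quickly. GP-UCB with its standard confidence parameters does not satisfy the uniform guarantee: it can lose a power of $T$.

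## 1. Introduction

Bayesian optimization models an expensive objective as a draw from a Gaussian process and uses the posterior to choose where to evaluate next. In principle, the prior, noise level and horizon determine an optimal policy through a dynamic program over posteriors. In practice, one uses simple rules such as upper confidence bounds or posterior sampling (Thompson, 1933). How much do these rules lose?

Srinivas et al. (2010) bounded the regret of GP-UCB by $\sqrt{T\gamma_T}$ up to logarithms, where $\gamma_T$ is the maximum information gain of the kernel. Russo & Van Roy (2014) proved the same for Thompson sampling (GP-TS). These bounds do not answer the question, because $\gamma_T$ measures the cost of learning the function everywhere, which an optimizer need not pay.

There is also reason to expect a large loss. A point that is certainly bad may be the best place to learn about the good ones, and neither rule will evaluate it. For general priors, this makes both rules far from optimal (Lattimore & Szepesvári, 2017; Russo & Van Roy, 2018).

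We prove that stationarity, the most common modeling assumption in GP optimization, nearly removes this obstacle. Unmodified GP-TS then matches the best policy for the given prior up to a subpolynomial factor.

**Related Work.** Sharp Bayesian rates are known for particular kernels. Scarlett (2018) obtains the order $\sqrt T$, up to logarithms, for smooth kernels in one dimension. Iwazaki (2025) proves high-probability bounds of this order for GP-UCB with Squared Exponential and sufficiently smooth Matérn kernels. Takeno & Iwazaki (2026), whose work is closest to ours, give such bounds for GP-TS. These analyses localize around a nondegenerate quadratic maximum, with constants that depend on the sample path. We also localize, but allow rough paths, many competing peaks and any optimal rate.

Direct comparisons with the optimal policy are available for the reward of independent arms (Guha & Munagala, 2013), under adaptive submodularity (Golovin & Krause, 2011), and in a high-dimensional linear limit (Singhvi et al., 2026). For the worst case over an RKHS ball, which is a different problem, Ma & Scarlett (2026) prove a general lower bound of nearly $\sqrt{T\gamma_T}$. In that setting, Xu (2026) shows that GP-UCB can be suboptimal when its confidence parameter is calibrated by $\gamma_T$.

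Several of our tools adapt known ideas.

- The resampling step in Lemma 6 is modeled on the decision tree inequality of O'Donnell et al. (2005), and its Frobenius norm step on Russo & Van Roy (2016).
- Lemma 1 is an anti-concentration bound in the spirit of Nazarov (2003). Lemma 2 is a Gaussian relative of the isolation lemma (Mulmuley et al., 1987).
- Lemma 3 is the dissociated set argument of additive combinatorics (Tao & Vu, 2006).
- The proof of Theorem 3 compares a function with its translate, as Scarlett (2018) does.

**Summary.** We prove the following.

- GP-TS is within a factor $\exp(O(\sqrt{\log T}\log\log T))$ of the Bayes-optimal regret for every aperiodic, Hölder continuous stationary kernel on a cube.
- On grids, a nonasymptotic version holds with constants that do not depend on the kernel or the mean.
- For the same kernels on a cube, the optimal regret is at least $\sqrt T$ up to logarithms. It can exceed any given sublinear power infinitely often.
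- On some stationary priors, GP-UCB is worse than GP-TS by a power of $T$.

## 2. Problem Statement and Background

The objective $f:D\to\mathbb R$ is drawn from a known GP. In round $t$, a policy chooses $x_t\in D$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the first $t$ rounds. The posterior mean, covariance and standard deviation are $\mu_t$, $k_t$ and $\sigma_t$.

**Regret.** Let $x^*$ maximize $f$, with ties broken lexicographically. Define

$$R_T(\pi)=\mathbb E\sum_{t=1}^T\big(f(x^*)-f(x_t)\big),\qquad R_T^*=\inf_\pi R_T(\pi).$$

The expectation includes the draw of $f$. Policies in the infimum may use the prior, the horizon, randomization and unlimited computation.

### 2.1. Stationary Gaussian Processes

The prior is *stationary* if its covariance has the form $k(x-x')$. We assume $k(0)\le1$. By Bochner's theorem, $k(u)=\int\cos(\omega\cdot u)\,d\Lambda(\omega)$ for a measure $\Lambda$ of mass at most one. View $L^2(\Lambda;\mathbb C)$ as a real Hilbert space and put $\phi_x(\omega)=e^{i\omega\cdot x}$. Then

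$$f(x)=\mu_0(x)+\langle\phi_x,\theta\rangle,$$

where $\theta$ is standard Gaussian. Our arguments use finitely many vectors of this space at a time, so we may project on their span and treat $\theta$ as finite-dimensional.

The standard deviation of the second difference $f(x+u)-2f(x)+f(x-u)$ is

$$\kappa(u)=\Big(\int|1-e^{i\omega\cdot u}|^4\,d\Lambda\Big)^{1/2}.$$

We call it the *curvature* of $u$. By Minkowski's inequality, $\sqrt{\kappa(x-x')}$ is a pseudometric.

### 2.2. Degrees of Freedom & Experimental Design

A *linear experiment* makes a bounded number of measurements $\langle a,\theta\rangle$. Each is either exact or has independent $N(0,\sigma^2)$ noise, and is chosen using earlier results and independent randomness. Given the record $\mathcal H$ of the experiment, $\theta\sim N(\bar\theta,I-\Gamma)$. The matrix $0\preceq\Gamma\preceq I$ depends only on the list of measurements. We call $\operatorname{tr}\Gamma$ the *degrees of freedom* of the experiment.

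If there are $J$ exact measurements and the noisy ones use vectors $a_i$, then every subspace $E$ satisfies

$$\operatorname{tr}\Gamma\le J+\dim E+\sigma^{-2}\sum_i\operatorname{dist}(a_i,E)^2.\tag{1}$$

To see this, also measure a basis of $E$ exactly, which can only increase $\Gamma$. The exactly measured subspace contributes at most $J+\dim E$. On its orthogonal complement, $\Gamma=G(I+G)^{-1}\preceq G$, where $G$ is the compression of $\sigma^{-2}\sum_i a_ia_i^\top$.

## 3. GP-TS Algorithm

GP-TS has no tuning parameters and does not use the horizon.

---

**Algorithm 1** GP-TS

**Input:** domain $D$, prior mean $\mu_0$, kernel $k$, noise variance $\sigma^2$

**for** $t=1,2,\dots$ **do**

1. Draw a function from the current posterior.
2. Evaluate $f$ at the maximizer $x_t$ of that function.
3. Condition the posterior on the result.

---

We use only one property of this rule. Given the first $t$ rounds, $x_{t+1}$ is independent of $f$ and has the same law as $x^*$.

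## 4. Regret Bounds

**Bounds for Finite Domains.** The first result is uniform over priors.

**Theorem 1** *Let $D\subset\{0,\dots,m\}^d$ with $m\ge1$. Let $n=(m+1)^d$ and $T\ge4$. For every stationary kernel on $\mathbb Z^d$ with $k(0)\le1$ and every prior mean,*

$$R_T(\text{GP-TS})\le\exp\Big(C\sqrt{\log(nT)}\,\log\log(nT)\Big)\,\big(R_T^*+\sqrt T\big),$$

*where $C$ depends only on $\sigma$.*

The factor is $T^{o(1)}$ whenever $n$ is polynomial in $T$. The theorem covers additive, periodic and spectral mixture kernels, and sums of kernels with unrelated lengthscales. All hyperparameters may depend on $T$, so the bound also applies long before the highest peak has been found.

**Bounds for Continuous Domains.** On a cube, the additive term can be removed.

**Theorem 2** *Let $D=[0,1]^d$ and $\mu_0=0$. Let $k$ be a stationary kernel on $\mathbb R^d$ with $k(0)\le1$ such that, for some $H,\nu>0$,*

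$$0<k(0)-k(u)\le H\|u\|^\nu\qquad\text{for all }u\ne0.$$

*There is $C=C(d,H,\nu,\sigma)$ such that, for all sufficiently large $T$,*

$$R_T(\text{GP-TS})\le\exp\big(C\sqrt{\log T}\,\log\log T\big)\,R_T^*.$$

Here GP-TS runs on the continuum, without discretization. The assumption holds for the Squared Exponential, rational quadratic and all Matérn kernels, including Ornstein–Uhlenbeck. Any bound on the expected regret of any algorithm for such a kernel therefore holds for GP-TS as well, up to $T^{o(1)}$.

The term $\sqrt T$ is absorbed by a general lower bound.

**Theorem 3** *Under the assumptions of Theorem 2, there is $c=c(d,H,\nu)>0$ such that $R_T^*\ge c\sqrt T/(\log T)^{10}$ for all sufficiently large $T$.*

## 5. Comparing with an Arbitrary Policy

This section outlines the argument, ignoring subpolynomial factors. Full proofs are in the Appendix.

### 5.1. Splitting the Spectrum

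Two near-optimal points rarely differ by a vector of large curvature (Lemma 4). For every accuracy $\varepsilon$, this lets us divide the frequencies into two sets and write $f=g+h$ with independent parts (Lemma 5). The coarse part $g$ is nearly low-dimensional on the near-optimal region. The fine part $h$ has size about $\varepsilon$ on the *whole* domain, so no distant point offers a magnified view of it. This is the only place where the upper bound uses stationarity.

### 5.2. From Policies to Designs

Take any policy with regret $R$, and suppose that GP-TS has localized the optimum to accuracy $\varepsilon$. A few measurements then determine the top of $g$. We redraw the rest of $g$ and simulate the policy, making real measurements only of $h$. This finds a much better point with about $1+\varepsilon R$ degrees of freedom (Lemmas 7 and 8).

Such an experiment can exist only if two independent posterior maximizers have correlated values (Lemma 6). GP-TS evaluates one of them, and so learns about the other, which is $x^*$. Roughly, the quantity $S_t=\mathbb E_t\sigma_t(x^*)$ then falls by $S_t^2/(R+\sqrt T)$ per round. Its sum over time, which bounds the regret, is therefore about $R+\sqrt T$.

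## 6. Examples

Theorem 2 cannot be deduced from a universal $\sqrt T$ rate, because no such rate holds.

**Theorem 4** *For every $a<1$, some kernel satisfying the assumptions of Theorem 2 with $d=1$ has $R_T^*\ge T^a$ for infinitely many $T$.*

The choice of algorithm also matters. GP-UCB maximizes $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$, and the schedule of Srinivas et al. (2010) for finite domains has $\beta_t\ge4\log t$.

**Theorem 5** *Let $\sigma=1$ and $b>0$. There is $\alpha>0$ with the following property. For infinitely many $T$, there is a centered stationary prior on a square grid of at most $T$ points such that every schedule $\beta_t\ge b\log t$ gives*

$$R_T(\text{GP-UCB})\ge T^\alpha\big(R_T^*+\sqrt T\big).$$

The prior is a two-level random energy model (Derrida, 1985). By Theorem 1, GP-TS beats GP-UCB on it by a factor $T^{\alpha-o(1)}$.

## 7. Conclusions

Under the assumptions of Theorem 2, no amount of planning improves the regret exponent of Thompson sampling. The link to experimental design passes through the degrees of freedom needed to locate the optimum at each scale.

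The results have limits. They require a correctly specified prior and Gaussian noise, and the constants are large. The prior in Theorem 5 depends on the horizon. We have also not obtained a polylogarithmic ratio. The larger factor comes from one pigeonhole step in Lemma 5, and we do not know whether it is necessary.

## A. The Geometry of Near-Optimal Points

Let $D_0\subset\{0,\dots,m\}^d$ and $n=(m+1)^d$. Write $Y=\max_{D_0}f$, and call $\Delta(x)=Y-f(x)$ the *gap* of $x$. Set

$$L=\lceil C_0\log(nT)\rceil,\qquad\delta=ne^{-L},\qquad W=L^{100\sqrt L},$$

where $C_0$ is a sufficiently large absolute constant. Thus $L$ exceeds every absolute constant we need, and $\delta\le T^{-2}L^{-100}$.

For any Gaussian field $f(x)=\mu(x)+\langle\phi_x,\theta\rangle$ on $D_0$, each of the two events

$$\pm\big(f(x)-\mu(x)\big)\le\sqrt{2L}\,\|\phi_x\|\quad\text{for all }x\in D_0\tag{2}$$

fails with probability at most $\delta$.

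### A.1. General Gaussian Fields

The two lemmas in this subsection do not use stationarity.

**Lemma 1** *For every $y\in\mathbb R$,*

$$\Pr\Big\{\max_x\big(f(x)+\|\phi_x\|/\sqrt L\big)>y\Big\}\le20\big(\Pr\{Y>y\}+\delta\big).$$

**Proof** Let $F$ be convex with $P=\Pr\{\theta\in F\}>0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ell(w)=\log\Pr\{\theta+w\in F\}$ is concave. Its gradient at zero is $b=\mathbb E[\theta\mid\theta\in F]$. By a Gaussian change of measure and Jensen's inequality, $0\ge\ell(b)\ge\ell(0)+\|b\|^2/2$. For an independent copy $\theta'$ of $\theta$, it follows that

$$\Pr\{\theta+\theta'/\sqrt L\in F\}\le P\,\mathbb Ee^{\langle b,\theta'\rangle/\sqrt L}\le P^{1-1/L}\le e(P+e^{-L}).$$

The final bound is trivial if $P=0$.

Split $\{Y>y\}$ into at most $n$ convex sets, according to the first point at which $f$ exceeds $y$. Summing over these sets, the field with $\theta+\theta'/\sqrt L$ in place of $\theta$ exceeds $y$ with probability at most $e(\Pr\{Y>y\}+\delta)$. Given any $\theta$ in the event of the lemma, it does so with probability at least $\Pr\{N(0,1)\ge1\}>1/7$. ∎

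**Lemma 2** *Let $\rho$ be a pseudometric on $D_0$ of the form*

$$\rho(x,z)^2=\alpha(x)+\alpha(z)-2\langle\phi_x,v_z\rangle,\qquad\|v_z\|\le B,$$

*with $B>0$. For $\Delta_0>0$, let $\mathsf N$ be the largest size of a set of points that have gaps at most $\Delta_0$ and pairwise $\rho^2>L^2B\Delta_0$. Then $\mathbb E\mathsf N\le1+16L^{-1/4}\le2$.*

**Proof** Put $\lambda=4/(LB\Delta_0)$, $\xi=4L^{-1/4}$ and $\tau=\Delta_0/\xi$. Define probability vectors on $D_0$ by

$$p_x(z)=e^{-\lambda\rho(x,z)^2}/Z(x).$$

Since $Z(x)\ge1$, the ball $\{z:\rho(x,z)^2\le L^2B\Delta_0/4\}$ has $p_x$-mass at least $1-\delta$. These balls are disjoint for the separated points.

Let $x_z$ be the first maximizer of $x\mapsto f(x)+\tau\log p_x(z)$. Every $x$ with gap at most $\Delta_0$ satisfies $p_x(z)\le e^\xi p_{x_z}(z)$. Hence

$$(1-\delta)\,\mathsf N\le e^\xi\sum_zp_{x_z}(z).$$

Let $x(\theta)$ be the first maximizer of $f-\tau\lambda\alpha-\tau\log Z$. Then $x_z=x(\theta+w_z)$, where $w_z=2\tau\lambda v_z$ has norm at most $8/(L\xi)\le\xi/\sqrt{2L}$.

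For such a vector $w$ and any function $G$ with values in $[0,1]$,

$$\mathbb EG(\theta+w)\le e^{2\xi}\,\mathbb EG(\theta)+e^{-L}.$$

Indeed, under the shifted law, the likelihood ratio exceeds $e^{\xi+\|w\|^2/2}$ with probability at most $e^{-L}$. Apply this with $G(\theta)=p_{x(\theta)}(z)$ and sum over $z$. Since $\sum_zp_{x(\theta)}(z)=1$, we get $(1-\delta)\mathbb E\mathsf N\le e^\xi(e^{2\xi}+\delta)$. So $\mathbb E\mathsf N\le1+4\xi$. ∎

### A.2. Stationary Fields

Now let $f$ have a stationary covariance and an arbitrary mean.

**Lemma 3** *There are $u_1,\dots,u_r$ with $r\le L^2$ such that every $u\in\{-m,\dots,m\}^d$ is a combination, with coefficients in $\{0,\pm1\}$, of those $u_j$ with $\kappa(u_j)\le\kappa(u)$.*

**Proof** Scan $\{-m,\dots,m\}^d$ in order of increasing curvature. Keep a vector if it is not such a combination of the vectors already kept. The $2^r$ subset sums of the kept vectors are distinct, since a coincidence would express one of them through earlier ones. Thus $2^r\le(2rm+1)^d\le n(2r)^d$. As $d\le\log_2n$, this gives $r\le L^2$. ∎

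**Lemma 4** *For $\Delta_0>0$, let $\mathsf N$ be the largest size of a set of points that have gaps at most $\Delta_0$ and pairwise $\kappa(x-x')>L^6\Delta_0$. Then $\mathbb E\mathsf N\le1+16L^{-1/4}\le2$.*

**Proof** Define

$$\psi(\omega)=\sum_{j:\,\kappa(u_j)>0}\frac{|1-e^{i\omega\cdot u_j}|^2}{\kappa(u_j)},\qquad\rho(x,z)^2=\int\psi\,|e^{i\omega\cdot x}-e^{i\omega\cdot z}|^2\,d\Lambda.$$

Each summand of $\psi$ has norm one in $L^2(\Lambda)$. So Lemma 2 applies with $v_z=\psi\phi_z$ and $B=L^2$.

For $u=x-z$, Lemma 3 and the Cauchy–Schwarz inequality give $|1-e^{i\omega\cdot u}|^2\le r\kappa(u)\psi(\omega)$ almost everywhere. Multiply by $|1-e^{i\omega\cdot u}|^2$ and integrate to get $\kappa(u)\le r\rho(x,z)^2$. Therefore $\kappa(u)>L^6\Delta_0$ implies $\rho^2>L^2B\Delta_0$. ∎

**Lemma 5** *For each $\varepsilon\in(0,1]$, there are $s\in[L^3\varepsilon,W\varepsilon]$, a partition of $D_0$ into cells, and fields $g,\tilde g,h$, affine in $\theta$, such that $f=g+h$ and the following hold.*

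(a) *The field $h(x)=\langle\phi_x^h,\theta\rangle$ is independent of $(g,\tilde g)$, and $\|\phi_x^h\|\le s$ for all $x$.*

(b) *The field $g-\tilde g$ is centered, with standard deviation at most $\varepsilon/L^5$. On each cell, $\tilde g$ is determined by at most $W$ linear functionals of $\theta$.*

(c) *The number $\mathsf M$ of cells containing a point with gap at most $L^3s$ satisfies $\mathbb E\mathsf M\le W$.*

**Proof** *Choice of scale.* Put $I=\lceil\sqrt L\rceil$ and $a_i=L^{20i}\varepsilon$, and let

$$U_i=\{u\in\mathbb Z^d:\|u\|_\infty\le im,\ \kappa(u)\le a_i\}.$$

We have $|U_1|\ge1$ and $|U_{I+1}|\le n(2I+2)^d\le L^L$. So some $i\in\{1,\dots,I\}$ has $|U_{i+1}|/|U_i|\le L^{\sqrt L}$. Fix it, and set $a=a_i$ and $s=L^7a$.

Choose a maximal set of centers in $D_0$ whose pairwise differences have curvature greater than $4a$. Assign every point $x$ to a center $z$ with $\kappa(x-z)\le4a$. This defines the cells.

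*Proof of (c).* Apply Lemma 4 with $\Delta_0=L^3s=L^{10}a$. The points with gap at most $\Delta_0$ are covered by at most $\mathsf N$ balls of $\sqrt\kappa$-radius $L^8\sqrt a$, where $\mathbb E\mathsf N\le2$.

Consider one such ball, centered at $x\in D_0$. As $z$ ranges over the centers of the cells that meet it, the sets $z-x+U_i$ are disjoint. They lie in $U_{i+1}$, because $L^8+3\le L^{10}$. So the ball meets at most $L^{\sqrt L}$ cells.

*Proof of (a).* Let

$$w(\omega)=\sum_{j:\,\kappa(u_j)\le4a}|1-e^{i\omega\cdot u_j}|,$$

so that $\|w\|_{L^4(\Lambda)}\le2r\sqrt a$. Set $\phi^h_x=\phi_x\mathbf 1\{w>1/(2L)\}$ and $g=f-h$. Markov's inequality gives $\|\phi_x^h\|\le(4Lr)^2a\le s$. The fields $g$ and $\tilde g$ use only the complementary frequencies, which gives the independence.

*Proof of (b).* Let $x$ lie in the cell of $z$. By Lemma 3, $x=z+\sum_jc_ju_j$ with $c_j\in\{0,\pm1\}$, using only indices that occur in $w$. Write $e^{i\omega\cdot u_j}=e^{i\alpha_j(\omega)}$ with $|\alpha_j|\le\pi$. On $\{w\le1/(2L)\}$, we have $|\sum_jc_j\alpha_j|\le2w\le1/L$.

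On this set of frequencies, $\phi_x=e^{i\omega\cdot z}\exp(i\sum_jc_j\alpha_j)$. Define $\tilde g(x)$ by replacing the second exponential with its Taylor polynomial of degree less than $J=20I+12$, and keeping the mean of $g$. The remainder is at most $(2w)^J\le4w^2L^{2-J}$. Its norm is therefore at most

$$16r^2aL^{2-J}\le aL^{7-J}\le\varepsilon/L^5.$$

On one cell, the polynomials lie in the span of at most $(r+1)^J\le W$ fixed vectors. ∎

## B. Regret Bounds for Thompson Sampling

We treat both theorems together. For Theorem 1, put $D_0=D$, $[x]=x$ and $\iota=0$.

For Theorem 2, let $D_0$ be the grid of mesh $1/m$, to which Appendix A applies after rescaling. Let $[x]$ be a nearest grid point, and put $\iota=T^{-3}$. Take a continuous version of $f$ on $[-1,2]^d$, and let $\Omega$ be the largest value of $|f(x)-f(x')|$ there subject to $\|x-x'\|_\infty\le1/m$. Dudley's entropy bound gives $\mathbb E\Omega^2=O(m^{-\nu}\log m)$. Choose $m$ polynomial in $T$ so that $\mathbb E\Omega^2\le\iota^2$. Then $L=O(\log T)$ and $\|\phi_x-\phi_{[x]}\|\le\iota$. We assume throughout this case that $T$ is large.

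In both cases, there is a policy $\pi$ on $D_0$ with

$$R:=\mathbb E\sum_{t=1}^T\Delta(x_t)\le R_T^*+2.\tag{3}$$

In the continuous case, take a policy with regret at most $R_T^*+1$ and round its queries. Given $f$, Pinsker's inequality shows that the law of its observations changes by at most $\sqrt T\,\Omega/(2\sigma)$ in total variation. The added regret is at most $\mathbb E[T\Omega+T^{3/2}\|f\|_\infty\Omega/\sigma]\le1$.

### B.1. Designs Force Correlation

The next lemma holds for any Gaussian field $f=\mu+\langle\phi_\cdot,\theta\rangle$ on $D_0$. We will apply it to posteriors.

Let $X$ be a random point of $D_0$, jointly distributed with $\theta$, and let $X'$ be an independent copy of $X$. With the convention $0/0=0$, define

$$S=\mathbb E\|\phi_X\|,\qquad V=\mathbb E\frac{\langle\phi_X,\phi_{X'}\rangle^2}{\|\phi_X\|}.$$

**Lemma 6** *Let $\varepsilon\in(0,1]$, $p=S/(L\varepsilon)$ and $\eta=\varepsilon/L^4$. Assume that*

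$$S\ge T^{-1/2},\qquad\Pr\{\|\phi_X\|\ge\varepsilon\}\ge p,\qquad\Pr\{\Delta(X)>\eta\}\le p/L.$$

*Suppose that a linear experiment outputs $\hat x$, and that some event $\mathcal B\subset\{\Delta(\hat x)\le\eta\}$ satisfies $\Pr(\mathcal B^c)\le p/L$ and $\mathbb E[\mathbf 1_{\mathcal B}\operatorname{tr}\Gamma]\le K$. Then*

$$S^2\le L^{23}(K+1)V/\varepsilon.$$

**Proof** Note that $p\ge1/(L\sqrt T)$, so $\delta\le p/L^2$.

*Step 1: the maximum fluctuates.* Let $y_0$ be a median of $Y$. Call $x$ *quiet* if $\|\phi_x\|\le\varepsilon/(12L)$.

Suppose first that some quiet point has $\mu(x)+\sqrt{2L}\|\phi_x\|\ge y_0$. By (2), $Y\ge y_0-\varepsilon/(4\sqrt L)$ with probability at least $1-\delta$. The assumptions on $X$ then show that, with probability at least $p/3$,

$$f(X)+\|\phi_X\|/\sqrt L>y_0+\varepsilon/L^2.$$

Otherwise, all quiet points have $f<y_0$ with probability at least $1-\delta$. With probability at least $1/3\ge p/3$, some point that is not quiet then has $f\ge y_0$. That point satisfies the displayed inequality in place of $X$.

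In both cases, Lemma 1 gives $\Pr\{Y>y_0+\varepsilon/L^2\}\ge p/100>2^{-L}$. Divide $[y_0,y_0+\varepsilon/L^2]$ into $L$ intervals of length $\ell=L\eta$. The tail probability cannot fall by more than half across all of them. So one of them, $[y,y+\ell]$, satisfies

$$b:=\Pr\{Y>y+\ell\}\ge p/100,\qquad\Pr\{Y>y\}\le\min\{2b,1/2\}.$$

*Step 2: resampling what was measured.* Append an exact measurement of $f(\hat x)$ to the experiment. This adds at most one to $\operatorname{tr}\Gamma$. With a fresh standard Gaussian $\zeta$, put

$$\theta^\circ=\theta-\bar\theta+\Gamma^{1/2}\zeta.$$

Given the record $\mathcal H$, this vector is standard Gaussian, so it is independent of $\mathcal H$. Using fresh randomness, draw $X^\circ$ so that $(\theta^\circ,X^\circ)$ has the law of $(\theta,X)$. Let $Y^\circ$ be the maximum of the field defined by $\theta^\circ$.

During the experiment, the posterior mean of $\langle\phi_x,\theta\rangle$ has conditionally Gaussian increments whose variances sum to $\phi_x^\top\Gamma\phi_x$. Hence, for all $\lambda$,

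$$\mathbb E\exp\big(\lambda\langle\phi_x,\theta^\circ-\theta\rangle-\lambda^2\phi_x^\top\Gamma\phi_x\big)=1.$$

Take $\lambda=2L/\eta$ and a union bound. With probability at least $1-\delta$, every $x$ with $\phi_x^\top\Gamma\phi_x\le\eta^2/(4L)$ has $\langle\phi_x,\theta^\circ-\theta\rangle\le\eta$. Define

$$\mathcal X=\{\phi_{X^\circ}^\top\Gamma\phi_{X^\circ}>\eta^2/(4L)\}.$$

Evaluating both fields at $X^\circ$ gives $\Pr\{Y^\circ-Y>2\eta\}\le\Pr(\mathcal X)+2p/L$.

Let $\chi$ clip real numbers to $[y,y+\ell]$. Since $Y$ and $Y^\circ$ have the same law,

$$\mathbb E|\chi(Y^\circ)-\chi(Y)|=2\,\mathbb E\big(\chi(Y^\circ)-\chi(Y)\big)_+\le8b\eta+2\ell\Pr(\mathcal X)+4\ell p/L.$$

The accuracy of $\hat x$ gives

$$\mathbb E|\chi(Y)-\chi(f(\hat x))|\le2b\eta+\ell p/L.$$

On the other hand, $\chi(Y^\circ)$ is independent of $f(\hat x)$ and takes each of the values $y$ and $y+\ell$ with probability at least $b$. So

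$$\mathbb E|\chi(Y^\circ)-\chi(f(\hat x))|\ge b\ell.$$

The triangle inequality now gives $b\le2\Pr(\mathcal X)+510b/L$. Thus $\Pr(\mathcal X)\ge p/300$.

*Step 3: counting degrees of freedom.* Let $\mathcal B'=\{\Pr(\mathcal B\mid\mathcal H)\ge1/2\}$. This event is determined by $\mathcal H$ and fails with probability at most $2p/L$. It satisfies $\mathbb E[\mathbf 1_{\mathcal B'}\operatorname{tr}\Gamma]\le2(K+1)$.

Markov's inequality gives $\Pr\{\|\phi_{X^\circ}\|>L^2\varepsilon\}\le p/L$. Put

$$G=\mathbb E\big[\phi_X\phi_X^\top\mathbf 1\{\|\phi_X\|\le L^2\varepsilon\}\big],$$

so that $\|G\|_F^2\le L^2\varepsilon V$. Since $X^\circ$ is independent of $\mathcal H$ and $\|\Gamma\|_F^2\le\operatorname{tr}\Gamma$,

$$\frac{\eta^2}{4L}\cdot\frac p{400}\le\mathbb E[\mathbf 1_{\mathcal B'}\operatorname{tr}(G\Gamma)]\le\sqrt{2(K+1)L^2\varepsilon V}.$$

The left side equals $\varepsilon S/(1600L^{10})$. Squaring completes the proof. ∎

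### B.2. Simulating the Competing Policy

Fix $\varepsilon\in(0,1]$ and the decomposition of Lemma 5. Put $c=Ls$ and $\eta=\varepsilon/L^4$. Define the *cap* of the coarse field and the set on which it is informative:

$$Z(x)=\max\{\tilde g(x),\ \max\tilde g-c\},\qquad A=\{x:\tilde g(x)>\max\tilde g-c\}.$$

The *simulation at scale $\varepsilon$* uses fresh randomness to do the following.

1. Draw $(g',\tilde g')$ from the prior conditional law of $(g,\tilde g)$ given $Z$.
2. Run the policy $\pi$ of (3) on $f'=g'+h$. Each query requires one noisy measurement of $h$.
3. Output a point $\hat x$ chosen uniformly among the $T$ queries $x_1',\dots,x_T'$.

As $Z$ is independent of $h$, the field $f'$ has the prior law. Let $\mathcal G$ be the event that both bounds in (2) hold for each of $h$, $g-\tilde g$ and $g'-\tilde g'$. Then $\Pr(\mathcal G^c)\le6\delta$. Define

$$\mathsf K=\min_E\Big(\dim E+\sigma^{-2}\sum_{i=1}^T\operatorname{dist}(\phi^h_{x_i'},E)^2\Big),$$

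where $E$ ranges over subspaces.

**Lemma 7** *On $\mathcal G$, all points of $A$ have gap at most $2c$. Moreover,*

$$\Pr\big(\mathcal G\cap\{\Delta(\hat x)>\eta\}\big)\le\frac{2R}{T\eta},\qquad\mathbb E\mathsf K\le2L+\sigma^{-2}L^2s(2R+1).$$

**Proof** The fields $\tilde g$ and $\tilde g'$ have the same cap. So they have the same maximum and the same set $A$, and they agree on $A$.

On $\mathcal G$, both $|f-\tilde g|$ and $|f'-\tilde g'|$ are at most $c/4$. For each of $f$ and $f'$, gaps are therefore at most $2c$ on $A$ and at least $c/2$ outside it. Also, $|f-f'|\le2\sqrt{2L}\,\varepsilon/L^5\le\eta/4$ on $A$.

Write $\Delta'$ for gaps under $f'$. It follows that on $\mathcal G$, $\Delta'(\hat x)\le\eta/2$ implies $\Delta(\hat x)\le\eta$. Since $\mathbb E\Delta'(\hat x)=R/T$, Markov's inequality gives the probability bound.

To bound $\mathsf K$, apply Lemma 2 to $f'$ with $\rho(x,z)=\|\phi^h_x-\phi^h_z\|$, $v_z=\phi_z^h$ and $B=s$. Use the levels $\Delta_0=s,s/2,\dots$, stopping at the first one that is at most $1/T$. There are at most $L$ levels. At each level take a maximal separated set, and let $E$ be spanned by the vectors $\phi_x^h$ of all these points. Then $\mathbb E\dim E\le2L$, and every $x$ satisfies

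$$\operatorname{dist}(\phi_x^h,E)^2\le L^2s\big(2\Delta'(x)+1/T\big).$$

For $\Delta'(x)\le s$, this follows from maximality at the smallest level that is at least $\Delta'(x)$. For $\Delta'(x)>s$, it follows from $\|\phi^h_x\|\le s$. Summing over the queries proves the claim. ∎

### B.3. Progress of GP-TS

Let $X=[x^*]$, so that $\mathbb E\Delta(X)\le\iota$. Let $\mathcal E$ be the set of powers of two in $[T^{-1/2},1]$. Run one simulation for each $\varepsilon\in\mathcal E$, using randomness independent of the run of GP-TS. Define

$$F_\varepsilon=\mathcal G_\varepsilon^c\cup\{\Delta(\hat x_\varepsilon)>\varepsilon/L^4\}\cup\{\Delta(X)>\varepsilon/L^4\},$$

$$\mathsf Q=\sum_{\varepsilon\in\mathcal E}\Big(\frac{1+2W\mathsf M_\varepsilon+\mathsf K_\varepsilon}{\varepsilon}+T\varepsilon\mathbf 1_{F_\varepsilon}\Big).$$

Since $s\le W\varepsilon$ and $1/\varepsilon\le\sqrt T$, Lemmas 5 and 7 give

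$$\mathbb E\mathsf Q\le C_\sigma W^3(R+\sqrt T).\tag{4}$$

Here and below, $C_\sigma$ denotes constants that depend only on $\sigma$.

Along the run of GP-TS, $Q_t=\mathbb E_t\mathsf Q\ge1$ is a martingale. Let $S_t$ and $V_t$ be the quantities $S$ and $V$ computed under the posterior at time $t$. In particular, $S_t=\mathbb E_t\sigma_t(X)$. Call $t$ *active* if

$$S_t\ge4/\sqrt T\quad\text{and}\quad S_t\ge L^3Q_t/T.$$

**Lemma 8** *At every active time, $S_t^2\le L^{23}Q_tV_t$.*

**Proof** Each $v\in[0,1]$ satisfies $v\le2/\sqrt T+\sum_{\varepsilon\in\mathcal E}2\varepsilon\mathbf 1\{v\ge\varepsilon\}$. Since $4|\mathcal E|\le L$, some $\varepsilon\in\mathcal E$ has

$$\Pr\nolimits_t\{\sigma_t(X)\ge\varepsilon\}\ge p:=S_t/(L\varepsilon).$$

We work at this scale and omit it from subscripts. We have $\Pr_t(F)\le Q_t/(T\varepsilon)\le p/L^2$ and $\delta\le p/L^2$.

*Concentration of the maximum.* Let $y_0$ be a posterior median of $Y$. Let $f''$ be an independent posterior draw, with maximum $Y''$ over $D_0$. By (2), outside an event of probability $2\delta$,

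$$Y-Y''\le\Delta(X)+f(X)-f''(X)\le\Delta(X)+2\sqrt{2L}\,\sigma_t(X).$$

Also $\Pr_t\{\sigma_t(X)>s\}\le S_t/s\le p/L^2$. Hence $\Pr_t\{Y-Y''>c\}\le4p/L^2$. Comparing with the median gives, for each sign,

$$\Pr\nolimits_t\{\pm(Y-y_0)>c\}\le8p/L^2.\tag{5}$$

*Locating the cap.* Define a set that is known at time $t$:

$$\hat A=\{x\in D_0:\sigma_t(x)\le4c\sqrt L,\ \mu_t(x)\ge y_0-7cL\}.$$

On $\mathcal G\cap\{Y\ge y_0-c\}$, every $x\in A$ has $f(x)\ge y_0-3c$, by Lemma 7.

If such a point has $\sigma_t(x)>4c\sqrt L$, then $f(x)+\sigma_t(x)/\sqrt L>y_0+c$. By Lemma 1 and (5), the probability that any point does this is $O(p/L^2)$. All other such points lie in $\hat A$ whenever (2) holds for the posterior. Consequently

$$\Pr\nolimits_t\{A\not\subset\hat A\}=O(p/L^2).$$

By (2) and (5), with posterior probability at least $1/2$, every point of $\hat A$ has gap at most $14cL\le L^3s$. So $\hat A$ meets at most $2\mathbb E_t\mathsf M$ cells.

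*The experiment.* Determine $\tilde g$ on $\hat A$ with at most $2W\mathbb E_t\mathsf M$ exact measurements. Compute a cap from these values, treating all other values as $-\infty$. Run the simulation with this cap, using the same auxiliary randomness as before. If $A\subset\hat A$, the computed cap is $Z$, and the experiment reproduces the simulation exactly.

Take $\mathcal B=F^c\cap\{A\subset\hat A\}$. Then $\Pr_t(\mathcal B^c)\le p/L$, and the output has gap at most $\eta$ on $\mathcal B$.

Let $\Sigma_t\preceq I$ be the posterior covariance of $\theta$. Standardizing the posterior maps each measurement vector $a$ to $\Sigma_t^{1/2}a$, which does not increase distances. So (1) gives

$$\mathbb E_t[\mathbf 1_{\mathcal B}\operatorname{tr}\Gamma]\le K:=\mathbb E_t[2W\mathsf M+\mathsf K].$$

Lemma 6 now applies to the posterior, and $(K+1)/\varepsilon\le Q_t$. ∎

### B.4. Proofs of Theorems 1 and 2

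Given time $t$, the point $[x_{t+1}]$ is an independent copy of $X$. For each fixed $x$, we have $\mathbb E_t(f(x)-\mu_t(x)-\sqrt{2L}\sigma_t(x))_+\le e^{-L}$. The expected regret of round $t+1$ is therefore at most

$$\mathbb E[f(X)-\mu_t(X)]+2\iota\le\sqrt{2L}\,\mathbb ES_t+\delta+2\iota.\tag{6}$$

The posterior variance update gives

$$\sigma_t(x)-\sigma_{t+1}(x)\ge\frac{k_t(x,x_{t+1})^2}{2(1+\sigma^2)\sigma_t(x)}.$$

Since $\mathbb E_tS_{t+1}=\mathbb E_t\sigma_{t+1}(X)$, the sequence $S_t$ is a supermartingale. Rounding $x_{t+1}$ changes $k_t(x,x_{t+1})$ by at most $\iota\sigma_t(x)$, so

$$S_t-\mathbb E_tS_{t+1}\ge\frac{V_t/2-\iota^2}{2(1+\sigma^2)}.$$

At an active time, Lemma 8 gives $V_t\ge L^{-20}T^{-3/2}\ge4\iota^2$. Hence

$$S_t-\mathbb E_tS_{t+1}\ge\frac{S_t^2}{8(1+\sigma^2)L^{23}Q_t}.\tag{7}$$

Consider $\Psi(Q,S)=Q\log(1+TS/Q)$. It is increasing in $S$. It is also jointly concave, being the perspective of a concave function. As $Q_t$ is a martingale,

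$$\Psi(Q_t,S_t)-\mathbb E_t\Psi(Q_{t+1},S_{t+1})\ge\frac{TQ_t}{Q_t+TS_t}\,(S_t-\mathbb E_tS_{t+1})\ge0.$$

At active times, the fraction is at least $Q_t/(2S_t)$. Using (7) and telescoping,

$$\mathbb E\sum_{t<T,\ t\text{ active}}S_t\le16(1+\sigma^2)L^{23}Q_0\log(1+T).$$

The other times contribute at most $4\sqrt T+L^3Q_0$ in expectation. Combining these bounds with (3), (4) and (6),

$$R_T(\text{GP-TS})\le C_\sigma W^4\big(R_T^*+\sqrt T\big).$$

This proves Theorem 1. In the continuous case $L=O(\log T)$, so Theorem 3 absorbs the term $\sqrt T$ and Theorem 2 follows. ∎

## C. Lower Bounds

### C.1. Proof of Theorem 3

We use the grid and the extension of $f$ to $[-1,2]^d$ from Appendix B. In this proof, $\Delta(x)=\max_Df-f(x)$.

Let $D_1=[1/4,3/4]^d$. Let $\mathcal A$ be the event that $\Delta\ge1$ on $[-1,2]^d\setminus D_1$. If $x_0$ is the center of the cube, a large multiple of $k(\cdot-x_0)$ has this property with a strict margin. The support of a centered Gaussian measure contains its RKHS, so $\Pr(\mathcal A)>0$. This probability does not depend on $T$.

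The function $\kappa$ is continuous. By Cauchy–Schwarz, $\kappa(u)\ge2(k(0)-k(u))>0$ for $u\ne0$. For large $T$, we can therefore choose $u=u_T\to0$ with

$$q:=\kappa(u)=L^{-2}T^{-1/2}.$$

Use a union bound on the grid, together with the bound on $\Omega$. With probability tending to one, all $x\in D$ satisfy

$$|f(x+u)-2f(x)+f(x-u)|\le Lq,\qquad|f(x+u)-f(x)|\le L\sqrt q.$$

When these bounds and $\mathcal A$ hold, we claim that

$$\big(f(x+u)-f(x)\big)^2\le L^2q\,\Delta(x)+16L^2q^2\qquad(x\in D).\tag{8}$$

Write $b=|f(x+u)-f(x)|$. The claim is immediate if $\Delta(x)\ge1$ or $b\le4Lq$. Otherwise, walk from $x$ in steps of $u$ if $f(x+u)>f(x)$, and in steps of $-u$ if not. Each of the first $\lfloor b/(2Lq)\rfloor$ steps gains at least $b/2$. The walk stays in $D_1$, because its gap stays below one. Thus $\Delta(x)\ge b^2/(8Lq)$, which proves (8).

The translate $f_u=f(\cdot+u)$ has the same law as $f$. Suppose that a policy has Bayes regret at most $\sqrt T/L^{10}$. With probability at least $1-2/L$, its expected regrets on the fixed functions $f$ and $f_u$ are both at most $\sqrt T/L^9$.

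Fix $f$ in all the events above. By (8), the Kullback–Leibler divergence from the run on $f$ to the run on $f_u$ is at most

$$\big(L^{-9}+16L^{-2}\big)/(2\sigma^2)=o(1).$$

In each run, a uniformly chosen query has gap at most $4L^{-9}T^{-1/2}$ with probability at least $3/4$. By Pinsker's inequality, some point $x$ has such a small gap for both functions. On $\mathcal A$, the two functions have the same maximum over $D$. So $x$ and $x+u$ both lie in $D_1$, and both have such a small gap for $f$.

With probability tending to one, rounding these two points gives grid points with gaps at most $\Delta_0=5L^{-9}T^{-1/2}$. Since $\kappa(z-[z])\le2\|\phi_z-\phi_{[z]}\|\le2\iota$, their difference has curvature at least $q/4>L^6\Delta_0$.

Such a pair therefore exists with probability at least $\Pr(\mathcal A)-o(1)$. But Lemma 4 bounds this probability by $16L^{-1/4}$, since $\mathsf N\ge1$ always. For large $T$, this is a contradiction. ∎

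### C.2. Proof of Theorem 4

Let $B$ be a large integer, let $\varepsilon_j\le2^{-j}$ decrease rapidly, and put $w_j=\varepsilon_j^B$. With independent Brownian motions $\mathsf B_j$, define

$$f=\sum_j\varepsilon_jG_j,\qquad G_j(x)=\frac{\mathsf B_j(x+w_j)-\mathsf B_j(x)}{\sqrt{w_j}}.$$

Then $k(u)=\sum_j\varepsilon_j^2(1-|u|/w_j)_+$. So $0<k(0)-k(u)\le|u|^{1/B}$ for $u\ne0$.

If the sequence decreases fast enough, two properties hold for every $j$.

- The sum of the earlier terms has expected modulus of continuity at most $\varepsilon_j$ at distance $\varepsilon_j^4$.
- The sum of the later terms has expected supremum norm at most $\varepsilon_j$. This is possible because $\mathbb E\|G_i\|_\infty=O(\sqrt{\log(1/w_i)})$.

Let $g=f-\varepsilon_jG_j$. Take an interval of length $\varepsilon_j^4$ in $[0,1]$ that contains the maximizer of $g$. It contains at least $\varepsilon_j^{4-B}$ points at which $G_j$ takes independent standard normal values. Hence, for an absolute constant $c_1>0$,

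$$\mathbb E\max f\ge\mathbb E\max g-3\varepsilon_j+c_1\varepsilon_j\sqrt{(B-4)\log(1/\varepsilon_j)}.$$

A query involves the increments of $\mathsf B_j$ on at most two blocks $[iw_j,(i+1)w_j]$. Reveal these blocks to the policy, together with $g$. The newly opened blocks form an i.i.d. sequence, and at most $2T$ of them are opened. Their oscillations, divided by $\sqrt{w_j}$, have Gaussian tails. So every policy satisfies, for $t\le T$ and an absolute constant $c_2$,

$$\mathbb Ef(x_t)\le\mathbb E\max g+c_2\varepsilon_j\sqrt{\log(2T)}.$$

Take $T=\lceil\varepsilon_j^{-1/(1-a)}\rceil$, with $B$ large in terms of $a$. Then $R_T^*\ge T\varepsilon_j\ge T^a$. ∎

### C.3. Proof of Theorem 5

On $\{1,\dots,m\}^2$, let

$$f(i,j)=\varepsilon\,(100\,G_i+G_{ij}),$$

where the $G_i$ and $G_{ij}$ are independent standard normals. This prior is stationary. Put $\varepsilon=m^{-B}$ and $T=m^2/\varepsilon^2$, where the integer $B$ is large in terms of $b$. We let $m\to\infty$.

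*GP-UCB.* Apply Doob's inequality to exponentials of the martingales $\mu_t(x)$. With probability $1-O(1/m)$, we have $|\mu_t(x)|\le101\varepsilon\sqrt{6\log m}$ for all $t$ and $x$.

Before each round, some point has been evaluated fewer than $1/\varepsilon^2$ times. Its posterior standard deviation is at least $\varepsilon/\sqrt2$, even if all variables except its own $G_{ij}$ are revealed. A point with $16/\varepsilon^2$ evaluations has standard deviation at most $\varepsilon/4$. Once such a point exists, $\beta_t\ge2bB\log m$. For large $B$, the first point then has the higher index. So no point is evaluated more than $16/\varepsilon^2$ times.

With probability at least $0.9$, at most $m^2/32$ points have $f>1000\varepsilon$, and $\max f\ge1001\varepsilon$. At least half of the rounds then have regret at least $\varepsilon$. Thus $R_T(\text{GP-UCB})\ge m^2/(4\varepsilon)$.

*A better policy.* Put $w=\sqrt{6\log m}$. Evaluate each point $(i,1)$ exactly $\lceil\sqrt m\rceil/\varepsilon^2$ times. The expected regret of this stage is $O(m^{3/2}\sqrt{\log m}/\varepsilon)$. Keep the rows whose sample means are within $5w\varepsilon$ of the largest one.

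With probability $1-O(1/m)$, the following three statements hold:

- all $|G_{ij}|\le w$;
- all sample means have error at most $\varepsilon$;
- $\max_iG_i\ge1.2\sqrt{\log m}$.

On this event, the optimal row is kept, and every kept row has $G_i\ge\max_{i'}G_{i'}-8w/100\ge\sqrt{\log m}$. So the expected number of kept points is $O(m^{3/2})$.

Now run MOSS on the kept points. With $K$ arms, its regret is at most $39\sqrt{KT}$ plus the sum of the gaps (Lattimore & Szepesvári, 2020, Theorem 9.1). This is $O(m^{7/4}/\varepsilon)$ in expectation. By Cauchy–Schwarz, the exceptional event contributes $O(T\varepsilon\sqrt{\log m}/\sqrt m)$.

Hence $R_T^*+\sqrt T=O(m^{7/4}/\varepsilon)$. Since $T=m^{2+2B}$, the theorem holds for any positive $\alpha<1/(8+8B)$. ∎
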